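\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\per}{\operatorname{per}}

\begin{document}

\title{Optimal Delay Exponents for Non-preemptive Jobs with Non-uniform Sizes in Planar Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless protocols for jobs with non-uniform sizes can avoid interrupting a job by freezing the schedule for long super slots. At a fraction $1-\eps$ of capacity, this raises the backlog per link that is guaranteed for all network sizes from order $1/\eps$ to order $1/\eps^2$. We prove that the increase is unavoidable in the worst case, even in the plane. Suppose that jobs have one or two packets and that their sizes are not known in advance. For every small $\eps$ there is a degree-three subnetwork of the triangular lattice, with constant load on each link, on which \emph{every} non-preemptive scheduler has mean delay at least $\eps^{-2}/\mathrm{polylog}(1/\eps)$. The same holds for known sizes of up to $O(\log(1/\eps))$ packets, even if future arrivals are known. Both bounds survive the dropping of an $\eps$ fraction of the traffic, and so also apply to worst-case delay. More generally, we determine the optimal backlog per link on the worst $n$-link network, up to factors polynomial in $\log(1/\eps)$ and the largest job size. To this accuracy, planar networks are as hard as general ones. In contrast, for bounded job sizes, a centralized scheduler achieves backlog $O(\eps^{-1}\log(1/\eps))$ per link on one-dimensional networks of bounded width, and $O(\eps^{-1}\log n)$ on networks of bounded treewidth.
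\end{abstract}

\section{Introduction}\label{sec:intro}
A wireless scheduler is judged largely by how its delay grows as the load approaches capacity. For unit-size packets there is a simple benchmark. At a fraction $1-\eps$ of capacity, drawing a suitable random schedule in each slot keeps $O(1/\eps)$ packets per link, whatever the topology and the number of links. Much of the work on Carrier Sense Multiple Access (CSMA) \cite{jiang,ni,shahshin,lotfi,huang} can be read as an effort to approach this benchmark in a distributed way.

Real transmission jobs consist of different numbers of packets. If a job cannot be interrupted, links finish at different times, and a change of schedule leaves some of them idle. Li and Vaidya \cite{li} handle this in a CSMA protocol by holding each schedule for a super slot of $\tau$ slots. Their analysis assumes time-scale separation. It gives a utility gap with terms of order $1/\tau$ and $\tau/V$, and a worst-case delay bound proportional to $V$. A gap of $\eps$ thus calls for a delay bound of order $1/\eps^2$.

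Is the extra factor $1/\eps$ caused by super slots, or by the job sizes themselves? There is reason to hope that it can be removed, at least in geometric networks. A scheduler need not switch all links at once. In the plane it can change the schedule inside a region and pay only along the boundary, and such locality underlies the size-independent delay bounds for networks with geometry \cite{shahshin}.

In this paper, we show that this freedom removes the extra factor in one dimension, up to a logarithm, but not in two. Let $n$ be the number of links. Put $T=\min\{\lcm(\mathcal S),1/\eps\}$ if job sizes lie in a set $\mathcal S$ and are declared on arrival. Put $T=1/\eps$ if they follow a fixed bounded non-constant law and are hidden until completion. For small $\eps$, the optimal mean backlog per link on the worst network is
\begin{equation}\label{eqn:formula}
M=\frac1\eps+T\cdot\min\Big\{\sqrt n,\frac1\eps\Big\},
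\end{equation}
up to factors polynomial in $\log(1/\eps)$ and the largest size.

Our contributions are the following.

\vspace{1mm}\noindent$\triangleright$ We prove the lower bound in (\ref{eqn:formula}) on specially designed induced subgraphs of the triangular lattice, the conflict graph of hexagonal cells. They are planar unit-disk graphs of maximum degree three. The bound needs no complexity assumption and covers all centralized non-preemptive schedulers.

\vspace{1mm}\noindent$\triangleright$ We match it on every conflict graph with centralized super-slot algorithms that know the arrival rates. The optimal size-independent exponent of $1/\eps$ is therefore $2$ for hidden sizes. It is $1+\min\{\gamma,1\}$ for declared sizes of up to $\gamma\ln(1/\eps)$ packets.

\vspace{1mm}\noindent$\triangleright$ We show that unsynchronized switching reduces the cost to a logarithmic factor when the conflict graph has bounded bandwidth or treewidth. This gives a dichotomy for all minor-closed classes of conflict graphs.

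\vspace{1mm}
Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:design} describes the algorithms and the hard network, which are analyzed in Sec.~\ref{sec:analysis}. Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Jiang and Walrand \cite{jiang} and Ni \emph{et al.}~\cite{ni} establish the throughput optimality of CSMA under time-scale separation. Shah and Shin \cite{shahshin} and Lotfinezhad and Marbach \cite{lotfi} obtain size-independent delay on geometric topologies. On general topologies, Huang and Lin \cite{huang} reduce head-of-line delay with virtual channels, and Kwak \emph{et al.}~\cite{kwak} decorrelate successive schedules. Shah \emph{et al.}~\cite{swz} study optimal queue-size scaling with centralized scheduling of unit packets.

For non-preemptive jobs, throughput guarantees are known in switches \cite{marsan} and in clouds, with known \cite{msy} or unknown \cite{ms} durations. Super slots appear in \cite{msy} and \cite{li}. For the related model of switching overhead, Hsieh \emph{et al.}~\cite{hsieh} give an $\Omega(1/\eps)$ lower bound and policies that approach this exponent in a fixed system. Our hard networks grow as $\eps$ decreases, so there is no conflict.

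Other delay lower bounds restrict the scheduler. Shah \emph{et al.}~\cite{stt} assume polynomial computation, and Bouman \emph{et al.}~\cite{bouman} treat particular random-access rules. Ours follows from non-preemption and non-uniform sizes alone.

The proof borrows several ideas. An average of $K$ random sign vectors has entries of order $K^{-1/2}$, which underlies lower bounds for the approximate Carath\'eodory problem \cite{mirrokni}. The comparison of a random field's gain in a planar region with its perimeter is due to Imry and Ma \cite{imry}, and also appears in grid matching \cite{leighton}. We carry it out with the P\'olya-urn flow of \cite{levin}, the fourth moment method \cite{berger} and the contraction principle \cite{lt}. Exactly-one clauses, crossovers and lattice embeddings are standard tools of planar hardness proofs \cite{dyer,mccoll,mcdiarmid}. What is new is their combination into a delay bound for all schedulers.

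\section{Problem Model}\label{sec:model}
The network is a conflict graph $G$ whose vertices are unit-capacity links. Time is slotted. In each slot at most one job arrives at each link, independently over links and i.i.d.\ over slots. Job sizes, in packets, lie in a finite set $\mathcal S$ of positive integers with $s=\max\mathcal S\ge2$. Let $A_i(t)\in\{0\}\cup\mathcal S$ be the number of packets arriving at link $i$ in slot $t$, and let $\rho_i=\E A_i(t)$. We treat two cases.

\vspace{1mm}\noindent\textbf{Declared sizes}: The size law may depend on the link, and each size is known on arrival. Our lower bound even lets the scheduler know all future arrivals.

\vspace{1mm}\noindent\textbf{Hidden sizes}: All links draw sizes from one fixed law $F$ with support $\mathcal S$, where $|\mathcal S|\ge2$. The scheduler observes past job arrivals and completions, and learns a size only when the job ends.

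\subsection{Job queues}
The number of unsent packets at link $i$ starts at zero and follows
\begin{equation}\label{eqn:queue}
Q_i(t+1)=Q_i(t)-x_i(t)-d_i(t)+A_i(t).
\end{equation}
Here $x_i(t)\in\{0,1\}$ indicates that a queued packet is sent, and $d_i(t)$ counts the packets of dropped jobs. Only jobs that have not started can be dropped. Unless stated otherwise, there is no dropping.

\subsection{Link scheduling and job transmission}
A \emph{schedule} is the indicator vector of an independent set of $G$, and $x(t)$ must be a schedule. Transmission is \emph{non-preemptive}: a job that has started occupies consecutive slots until it ends, as in the algorithm of \cite{li}. Jobs may be served in any order. The scheduler may be centralized, randomized and of unlimited complexity.

\subsection{Useful definitions}
\begin{definition}[Load]
The network has load at most $1-\eps$ if $\rho/(1-\eps)$ is a convex combination of schedules.
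\end{definition}

\begin{definition}[Backlog and delay]
In a network with $n$ links, the mean backlog per link is
\[
\bar Q=\limsup_{H\to\infty}\frac1{nH}\sum_{t<H}\sum_i\E Q_i(t).
\]
In accordance with Little's law, the mean packet delay is $n\bar Q/\sum_i\rho_i$. It is at least $\bar Q$ when all $\rho_i\le1$.
\end{definition}

The triangular lattice is $\mathbb Z^2$ with edge directions $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. Let $\mathcal H$ be the class of its finite induced subgraphs of maximum degree at most three. A graph has \emph{bandwidth} at most $k$ if its links can be ordered so that conflicting links are at most $k$ positions apart. This models a one-dimensional network of bounded width.

\subsection{Delay minimization problem}
For a graph class $\mathcal G$, we study
\[
Q^*_{\mathcal G}(n,\eps)=\sup_{\text{networks}}\ \inf_{\text{schedulers}}\bar Q .
\]
The supremum is over networks with at most $n$ links, conflict graph in $\mathcal G$, load at most $1-\eps$, and the given $\mathcal S$ or $F$.

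Throughout, $\eps\le\eps_0$ for a small $\eps_0>0$, which is absolute for declared sizes and depends on $F$ for hidden sizes. The constants $C,C_0,C_1,C_2$ are absolute, and $C$ may change between statements. Table~\ref{tab} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{|l|p{6.3cm}|}\hline
$s$ & Largest job size\\\hline
$\ell$ & $\ln(1/\eps)$\\\hline
$T$ & $\min\{\lcm(\mathcal S),1/\eps\}$ (declared); $1/\eps$ (hidden)\\\hline
$R$ & $\min\{\sqrt n,1/\eps\}$\\\hline
$M$ & $1/\eps+RT$\\\hline
$\tau$ & Length of a super slot\\\hline
$L^2$, $g$ & Number of tiles; bound on links per tile\\\hline
$r$, $2m$ & Bits per label; links per timer\\\hline
\end{tabular}
\caption{Main symbols.}\label{tab}
\end{table}

\section{Super-slot Algorithms and a Hard Planar Network}\label{sec:design}
We first give the algorithms for the upper bound, and then the network for the lower bound.

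\subsection{Job transmission}
Each link is granted intervals of slots, in which it serves its jobs in arrival order. There are two modes.

\vspace{1mm}\noindent\textbf{Guarded mode}: A granted slot is \emph{usable} unless it is among the last $s-1$ of its interval. A link with no job in progress starts a waiting job in any usable slot. We take super slots of length $\tau=\lceil2s/\eps\rceil$.

\vspace{1mm}\noindent\textbf{Aligned mode} (declared sizes): Split each link into mutually conflicting links, one for each size. The load is still at most $1-\eps$. Take $\tau=\lcm(\mathcal S)$. A link of size $\sigma$ starts a waiting job at each multiple of $\sigma$ from the beginning of a granted super slot. All granted slots are called usable.

\subsection{Link scheduling}
By Carath\'eodory's theorem, $\rho/(1-\eps)=\sum_a\alpha_ay^a$ is a convex combination of at most $n+1$ schedules $y^a$ with $\alpha_a>0$. Here $n$ counts links after any splitting. Each super slot is granted to one of these schedules by one of two rules.

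\vspace{1mm}\noindent$\triangleright$ \emph{Random rule}: Choose $y^a$ with probability $\alpha_a$, independently for each super slot.

\vspace{1mm}\noindent$\triangleright$ \emph{Periodic rule}: Let $N=\lceil16(n+1)/\eps\rceil$ and $N_a=\lceil\alpha_aN\rceil$. Give $y^a$ the points $(j+U_a)/N_a$, $j=0,1,\dots$, and use the schedules in the order of their points. The offsets $U_a\in(0,1)$ are fixed in Appendix~\ref{app:upper}.

\subsection{The hard network}\label{sec:hard}
The network is an $L\times L$ array of \emph{tiles} $o\in[L]^2$. A schedule that wastes no capacity writes the same $r$-bit \emph{label} in every tile. Each tile evaluates its own function of the label, and the result decides which of two output links transmits. Changing the label often is costly, because jobs do not end together. Balancing all the output pairs, however, takes many different labels.

A \emph{clique} below always means a maximal clique. It is \emph{empty} if none of its links transmits.

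\begin{lemma}[Lattice realization]\label{lem:lattice}
Let $q_o$, $o\in[L]^2$, be polynomials of degree at most two on $\mathbb F_2^r$, let $f_o=(-1)^{q_o}$, and let $m\ge1$. There is a graph in $\mathcal H$ with $O((r^2+rm)^2L^2)$ links, each of whose cliques is assigned to one tile, with the following properties.

Each tile has two output links $o^+,o^-$ and $r$ \emph{timers}, all disjoint. A timer is a path of $2m$ links whose edges are cliques of the tile. For a schedule $x$, let the label $c_o\in\mathbb F_2^r$ list the states of the first links of these timers. Call $o$ \emph{sound} if none of its cliques is empty. Then:

(a) For each $z\in\mathbb F_2^r$ there is a schedule $x^z$ in which every tile is sound and has label $z$. Each $x_i^z$ is a polynomial in $z$ of degree at most $8$.

(b) If $o$ is sound, then $x_{o^+}-x_{o^-}=f_o(c_o)$.

(c) Sound tiles that share a side have equal labels.
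\end{lemma}

The proof is in Appendix~\ref{app:lattice}. We next choose the polynomials. For a \emph{label field} $c:[L]^2\to\mathbb F_2^r$, let $\per(c)$ count the pairs of tiles that share a side and have different labels. Let $\bar f_o$ be the average of $f_o$ over $\mathbb F_2^r$.

\begin{lemma}[Imbalance]\label{lem:imbalance}
Let $L\ge2$ and $r=\lceil2\log_2L\rceil$. There are polynomials $q_o$ of degree at most two such that every probability law $\pi$ on label fields with $\E_\pi\per(c)\le L$ satisfies
\[
\sum_o\big|\E_\pi f_o(c_o)-\bar f_o\big|\ge\sum_o\frac1{\sqrt{3K_o}}-C_0L\ln L .
\]
Here $K_o$ is the number of values that $c_o$ takes under $\pi$.
\end{lemma}

This is the central step, and it is proved in Appendix~\ref{app:imbalance}.

\vspace{1mm}\noindent\textbf{Remark}: The lemma covers schedulers that use different labels in different regions. Relabeling a square of side $h$ costs a perimeter of order $h$. It affects $h^2$ outputs, but their signs are random, so the useful gain is also only about $h$. In two dimensions these orders agree at every scale.

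\vspace{1mm}\noindent\textbf{Job sizes}: For declared sizes, put $m=\lceil\log_2(1/\eps)\rceil$ and choose $\sigma_1,\dots,\sigma_m\in\mathcal S$, repeats allowed, with least common multiple at least $T$. A greedy choice works, since a size that changes the least common multiple at least doubles it. Links $2j-1$ and $2j$ of each timer carry only jobs of size $\sigma_j$. All other links carry size $s$. For hidden sizes, let $p_F$ be the product of the probabilities of the smallest and largest sizes, and put $m=\lceil\ln(2/\eps^2)/p_F\rceil$.

\vspace{1mm}\noindent\textbf{Dimensions}: In both cases $m\le\ell^2$. Hence there is a $g=\ell^{O(1)}$ such that, for all $2\le L\le1/\eps$, we have $r\le g$ and the graph has at most $gL^2$ links. Set
\begin{equation}\label{eqn:L}
L=\lfloor R/(200g)\rfloor .
\end{equation}
Then $gL^2\le n$ and $\eps gL\le1/200$.

\vspace{1mm}\noindent\textbf{Arrival rates}: Let $\lambda=2^{-r}\sum_zx^z$ and $\rho=(1-\eps)\lambda$. By Lemma~\ref{lem:lattice}, the $\lambda_i$ sum to one on every clique, and $\lambda_{o^+}-\lambda_{o^-}=\bar f_o$. A nonzero Boolean function of degree at most $8$ equals one on at least a fraction $2^{-8}$ of its inputs. So either $\rho_i=0$ or $\rho_i\ge2^{-9}$. We delete the links with $\rho_i=0$. The analysis keeps the original cliques and regards these links as always idle.

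\section{Performance Analysis}\label{sec:analysis}
We begin with the upper bounds.

\begin{theorem}[General networks]\label{thm:upper}
On every network with $n$ links and load at most $1-\eps$, the random rule in guarded mode gives $\bar Q=O(s/\eps^2)$. The best applicable mode and rule give $\bar Q\le(s\ell)^CM$.
\end{theorem}

The proof is a standard queueing calculation, given in Appendix~\ref{app:upper}. It also gives $\bar Q=O(s/\eps)$ on every such network if preemption is allowed.

\begin{theorem}[Narrow networks]\label{thm:narrow}
Consider a network with $n$ links, load at most $1-\eps$, and declared or hidden sizes. Let $k\ge1$. A centralized periodic non-preemptive scheduler achieves

(a) $\bar Q\le2^{O(k)}s\ln(2n)/\eps$ if $G$ has treewidth at most $k$;

(b) $\bar Q\le2^{O(k)}s\ell/\eps$ if $G$ has bandwidth at most $k$.
\end{theorem}

Appendix~\ref{app:narrow} builds a period in which each link switches only logarithmically often. We now turn to the hard network. For an interval $I$ of slots, let $\Phi_o(I)$ be the number of empty cliques of tile $o$, summed over $I$. Let $K_o(I)$ be the number of different labels that $o$ has during $I$.

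\begin{lemma}[Cost of changing labels]\label{lem:switch}
Under any scheduler, with or without dropping, every fixed interval $I$ of $W$ slots satisfies
\[
\E K_o(I)\le1+r+2rW/T+3\,\E\Phi_o(I).
\]
\end{lemma}

This is the only step of the lower bound that uses non-preemption. It is proved in Appendix~\ref{app:switch}.

\begin{theorem}[Planar lower bound]\label{thm:lower}
There are absolute constants $C,C_1$ with the following property. Suppose that $R\ge\ell^{C_1}$ and $T\ge s\ell^{C_1}$. Then the network of Sec.~\ref{sec:hard} has at most $n$ links, conflict graph in $\mathcal H$, load at most $1-\eps$, and all $\rho_i\ge2^{-9}$. Every scheduler whose long-run expected drop rate is at most $\eps\sum_i\rho_i$ packets per slot has
\[
\bar Q\ge RT/\ell^C .
\]
\end{theorem}

\begin{IEEEproof}
The properties of the network were checked in Sec.~\ref{sec:hard}. We may assume $\bar Q<\infty$. Put $C_2=450(C_0+3)^2$ and
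\[
W=\big\lfloor TL^2/(C_2g\ell^2)\big\rfloor .
\]
For large enough $C_1$, the hypotheses and (\ref{eqn:L}) give
\begin{equation}\label{eqn:W}
L\ge2,\qquad W\ge T,\qquad W\ge36sL^2 .
\end{equation}

\emph{Few cliques are empty.} Let $\kappa_i\le3$ be the number of cliques containing link $i$. Since $\lambda$ sums to one on every clique, the number of empty cliques in slot $t$ is
\[
\Phi(t)=\sum_i\kappa_i(\lambda_i-x_i(t)).
\]
By (\ref{eqn:queue}),
\[
\sum_{t<H}\E(\lambda_i-x_i(t))=\eps\lambda_iH+\E Q_i(H)+\sum_{t<H}\E d_i(t).
\]
Also $\E Q_i(t)\ge\E Q_i(H)-(H-t)$ for $t\le H$, so $\bar Q<\infty$ forces $\E Q_i(H)=O(\sqrt H)$. There are at most $gL^2$ links. Therefore
\[
\limsup_{H\to\infty}\frac1H\sum_{t<H}\E\Phi(t)\le6\eps gL^2 .
\]

\emph{A typical window.} Choose $t_0$ uniformly from $\{0,\dots,H-1\}$, independently of everything else, and let $I=[t_0,t_0+W)$. Define the arrival noise
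\[
\xi_o=\sum_{t\in I}\big(A_{o^+}(t)-A_{o^-}(t)\big)-(1-\eps)W\bar f_o .
\]
It has mean zero and variance at most $sW(\rho_{o^+}+\rho_{o^-})\le sW$. For large $H$ we obtain
\begin{align*}
\E\textstyle\sum_o\Phi_o(I)&\le7\eps gL^2W,\\
\E\textstyle\sum_oK_o(I)&\le25gL^2W/T,\\
\E\textstyle\sum_i\sum_{t\in I}d_i(t)&\le2\eps gL^2W,\\
\E\textstyle\sum_i\big(Q_i(t_0)+Q_i(t_0+W)\big)&\le3gL^2\bar Q,\\
\E\textstyle\sum_o|\xi_o|&\le L^2\sqrt{sW}.
\end{align*}
The second line follows from the first and Lemma~\ref{lem:switch}, using $r\le g$, $W\ge T$ and $\eps\le1/T$. By Markov's inequality, there is an outcome in which each of the five sums is at most six times its bound. Fix such an outcome.

\emph{The outputs are unbalanced.} Let $\pi$ be the empirical law of the label field over $I$. At most $\Phi(t)$ tiles are unsound in slot $t$, so Lemma~\ref{lem:lattice}(c) gives $\per(c(t))\le4\Phi(t)$. Hence
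\[
\E_\pi\per(c)\le168\eps gL^2\le L .
\]
By convexity of $K\mapsto K^{-1/2}$ and the choice of $W$,
\[
\sum_o\frac1{\sqrt{3K_o(I)}}\ge L^2\sqrt{\frac{T}{450gW}}\ge(C_0+3)L\ell .
\]
Since $\ell\ge\max\{1,\ln L\}$, Lemma~\ref{lem:imbalance} yields
\begin{equation}\label{eqn:imb}
\sum_o\Big|\sum_{t\in I}f_o(c_o(t))-W\bar f_o\Big|\ge3LW .
\end{equation}

\emph{The queues must hold the imbalance.} By Lemma~\ref{lem:lattice}(b), the sum $\sum_{t\in I}f_o(c_o(t))$ differs from $\sum_{t\in I}(x_{o^+}(t)-x_{o^-}(t))$ by at most $2\Phi_o(I)$. By (\ref{eqn:queue}), the latter sum differs from $W\bar f_o$ by at most
\[
\eps W+|\xi_o|+\sum_{i\in\{o^+,o^-\}}\Big(Q_i(t_0)+Q_i(t_0+W)+\sum_{t\in I}d_i(t)\Big).
\]
Summing over $o$ and using (\ref{eqn:imb}), (\ref{eqn:L}) and (\ref{eqn:W}), we get
\begin{align*}
3LW&\le97\eps gL^2W+6L^2\sqrt{sW}+18gL^2\bar Q\\
&\le2LW+18gL^2\bar Q .
\end{align*}
Thus $\bar Q\ge W/(18gL)\ge TL/(36C_2g^2\ell^2)$. The claim follows because $L\ge R/(400g)$ and $g=\ell^{O(1)}$.
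\end{IEEEproof}

\begin{theorem}[Optimal scaling]\label{thm:main}
For every $n\ge1$ and every graph class $\mathcal G\supseteq\mathcal H$,
\[
M/\ell^C\le Q^*_{\mathcal G}(n,\eps)\le(s\ell)^CM .
\]
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, first take a single link with $\rho=1-\eps$, carrying size $s$ in the declared case. Never idling is optimal, and the stationary mean of $Q(t+1)=(Q(t)-1)^++A(t)$ is $(\operatorname{Var}A+\rho\eps)/(2\eps)$. The variance is at least $s/4$ for declared sizes, and at least a positive constant depending on $F$ for hidden sizes. Hence $Q^*_{\mathcal G}\ge s/(\ell\eps)$.

If a hypothesis of Theorem~\ref{thm:lower} fails, then $M\le2s\ell^{C_1}/\eps$, and this bound suffices. Otherwise, take the larger of it and $RT/\ell^C$.
\end{IEEEproof}

\begin{corollary}[Delay exponents]
Let $\mathcal G\supseteq\mathcal H$ and $\eps\to0$. Then $\sup_nQ^*_{\mathcal G}(n,\eps)$ equals $\eps^{-2+o(1)}$ for hidden sizes. It equals $\eps^{-1-\min\{\gamma,1\}+o(1)}$ for declared sizes $\{1,\dots,\lfloor\gamma\ell\rfloor\}$ with fixed $\gamma>0$.
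\end{corollary}

This follows from Theorem~\ref{thm:main} and the prime number theorem, in the form $\ln\lcm(1,\dots,s)\sim s$.

\begin{corollary}[Dichotomy]
Let $\mathcal G$ be a minor-closed class containing a nonempty graph, and let sizes be hidden. Fix $\beta>0$, put $n=\lceil\eps^{-\beta}\rceil$ and let $\eps\to0$. Then $Q^*_{\mathcal G}(n,\eps)$ equals $\eps^{-1+o(1)}$ if $\mathcal G$ has bounded treewidth, and $\eps^{-1-\min\{\beta/2,1\}+o(1)}$ otherwise.
\end{corollary}

The first case follows from Theorem~\ref{thm:narrow}(a) and the single-link bound. A minor-closed class of unbounded treewidth contains every planar graph \cite{rs}, so Theorem~\ref{thm:main} gives the second.

\begin{corollary}[Worst-case delay]
Let sizes be hidden, or declared with $\lcm(\mathcal S)\ge1/\eps$ and $s\le\eps^{-1/2}$. There is a network with conflict graph in $\mathcal H$ and load at most $1-\eps$ on which the following holds. If a scheduler completes or drops every job within $D$ slots, and drops at most a fraction $\eps$ of the packets in long-run expectation, then $D\ge\eps^{-2}/\ell^C$.
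\end{corollary}

Indeed, only packets from the last $D$ slots can be queued, so $\bar Q\le D$. Apply Theorem~\ref{thm:lower} with $n=\lceil\eps^{-2}\rceil$. Jobs refused by rate control count as dropped.

\vspace{1mm}\noindent\textbf{Remark} (\emph{throughput-delay tradeoff}): Since $\lcm(1,\dots,s)\ge2^{s-1}$, the last corollary applies to the sizes $1,\dots,\lceil\log_2(1/\eps)\rceil+1$. For such sizes, no non-preemptive scheduler can guarantee a smaller exponent on all planar networks than the quadratic one of the super-slot design in \cite{li}.

\section{Conclusion and Remarks}\label{sec:conclusion}
We determined the worst-case delay exponent for non-preemptive jobs with non-uniform sizes. Subnetworks of the triangular lattice already attain it, and super slots match it. Networks of bounded bandwidth or treewidth pay at most a logarithmic factor over the $1/\eps$ benchmark.

The hard networks are specially designed and depend on $\eps$, and we have not optimized the logarithmic factors. The exponent for randomly placed links remains open. So does the size-independent exponent for bounded treewidth, where our bound grows with $\log n$.

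\appendices

\section{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}
\emph{Diagrams.} A diagram is a graph of maximum degree three whose vertices are Boolean \emph{variables} and \emph{clauses}. Each edge starts at a variable and carries either its value or its negation. If the edge ends at a variable, that variable must equal the carried value. A clause has three edges, exactly one of which must carry $1$. A variable with many uses is replaced by a chain of copies.

For any values of $u$ and $v$, the three clauses
\[
(\neg u,w,p),\qquad(\neg v,w,p'),\qquad(p,p',\neg e)
\]
have exactly one solution, namely $w=uv$, $p=u(1-v)$, $p'=(1-u)v$ and $e=u\oplus v$. This diagram is a hexagon with pendant edges, so $u,v,w,e$ all lie on its outer face. It provides planar AND and XOR gates. Two edges carrying $u$ and $v$ can then cross by means of three XOR gates \cite{mccoll}: compute $u\oplus v$ between the edges, and add it to each of them.

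The diagram of tile $o$ has $r$ input variables and a circuit of $O(r^2)$ gates that sums the monomials of $q_o$. Attach a dangling edge to the output and a dangling chain of $m$ copies to each input. Join each input by equality edges to the same input of the neighboring tiles. A tile now has $N'=O(r^2+rm)$ vertices.

Draw each tile in a square grid of side $O(N')$, giving each edge a bounded number of private rows and columns. Edges between tiles leave at the same boundary positions in every tile. Apart from common endpoints, edges meet only in right-angle crossings inside tiles. Refine the grid by a constant factor and replace each crossing by a fixed drawing of the crossover. This gives a planar grid drawing with area $O(N'^2)$ per tile.

\emph{Embedding.} Split each grid point into two adjacent points, one keeping the west and south edges and the other keeping the east and north edges. The grid becomes the honeycomb, which therefore contains a subdivision of the diagram. Place the honeycomb in the triangular lattice with each of its edges a straight path of ten steps. These paths meet at $120^\circ$, so the subdivision is an induced subgraph.

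A \emph{detour} replaces an inner point of a straight path by its two lattice neighbors on one side of the path. In the middle of a honeycomb edge, a detour adds one to the length and keeps the path induced. Next to a branching point, it creates a triangle. To see this, take rays from $(0,0)$ in directions $(1,0)$, $(-1,1)$ and $(0,-1)$, and replace the point $(-1,1)$ by $(0,1)$ and $(-1,2)$. Then $(0,0)$, $(1,0)$ and $(0,1)$ form a triangle with one induced path leaving each corner. The other type of branching point is the reflection of this one through the origin.

Create such a triangle at each clause. Each diagram edge is now a path from the link of a variable to the link of another variable or to a corner. Use middle detours to make its length odd if the edge negates, and even otherwise. The resulting graph lies in $\mathcal H$. Its cliques are the triangles and the path edges. Assign each clique to the tile in which it is drawn, breaking ties on boundaries arbitrarily.

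\emph{Verification.} A nonempty clique has exactly one active link. So states alternate along a path without empty cliques, and a nonempty triangle satisfies its clause. As timer $j$, take $2m$ consecutive links of the chain at input $j$, starting with a link that carries the input. As $o^+$ and $o^-$, take adjacent links of the output path that carry $1-q_o$ and $q_o$. This proves (b) and (c).

Setting the inputs of all tiles to $z$ satisfies the whole diagram and defines $x^z$. Inputs and outputs of the circuit's gates have degree at most $2$ in $z$. The inner variables of these gates have degree at most $4$, and those of crossovers have degree at most $8$. This proves (a).

\section{Proof of Lemma~\ref{lem:imbalance}}\label{app:imbalance}
Choose the $q_o$ independently and uniformly among the polynomials of degree at most two, constant terms included. In this proof, $\E$ without a subscript refers to this choice and to the auxiliary signs below.

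\emph{One tile.} Given four distinct points, some such polynomial is $1$ at the first and $0$ at the others. Indeed, translate the first point to $0$. The second and third are then linearly independent, so a linear form $h_1$ is $1$ on both. Take a linear form $h_2$ that is $1$ on the fourth, and use $(1+h_1)(1+h_2)$. It follows that the values of $f_o$ are four-wise independent uniform signs.

For a vector $\mu$ indexed by $\mathbb F_2^r$, the sum $X=\langle\mu,f_o\rangle$ therefore has $\E X^2=\|\mu\|_2^2$ and $\E X^4\le3\|\mu\|_2^4$. H\"older's inequality gives
\begin{equation}\label{eqn:fourth}
\E|\langle\mu,f_o\rangle|\ge\|\mu\|_2/\sqrt3 .
\end{equation}
Taking $\mu$ uniform in the second moment gives $\E|\bar f_o|\le2^{-r/2}\le1/L$.

\emph{All laws at once.} Let $\mu_o$ be the law of $c_o$ under $\pi$, so that $\E_\pi f_o(c_o)=\langle\mu_o,f_o\rangle$. All suprema below are over $\pi$ with $\E_\pi\per(c)\le L$. Put
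\[
Z=\sup_\pi\sum_o\big(\E|\langle\mu_o,f_o\rangle|-|\langle\mu_o,f_o\rangle|\big).
\]
Let $\chi_o$ be independent uniform signs. The contraction principle \cite[Ch.~4]{lt} states that $\E\sup_v\sum_o\chi_o|v_o|\le\E\sup_v\sum_o\chi_ov_o$, where $v$ ranges over any bounded set of vectors. We symmetrize with an independent copy of $(f_o)$, and then apply contraction conditionally on $(f_o)$:
\begin{align}
\E Z&\le2\,\E\sup_\pi\sum_o\chi_o|\langle\mu_o,f_o\rangle|\notag\\
&\le2\,\E\sup_\pi\sum_o\chi_o\langle\mu_o,f_o\rangle\notag\\
&=2\,\E\sup_\pi\E_\pi\sum_of_o(c_o).\label{eqn:contract}
\end{align}
The equality holds because $(\chi_of_o)$ has the same law as $(f_o)$.

\emph{Gain versus perimeter.} From each tile $o$, run a walk until it leaves $[L]^2$. At displacement $(i,j)$ it steps east with probability $(i+1)/(i+j+2)$, and north otherwise. By induction, the unstopped walk is uniform on $d+1$ points after $d$ steps.

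Let $\theta_o(e)$ be the probability that the walk uses the directed edge $e=(v,v')$. There are $2L^2$ possible edges, of which $2L$ leave the square. At most $d+1$ origins can reach $v$ in exactly $d$ steps, and each has $\theta_o(e)\le1/(d+1)$. Hence
\[
\sum_o\theta_o(e)^2\le\sum_{d=0}^{2L-2}\frac1{d+1}\le1+\ln(2L).
\]
Define $J_e(z)=\sum_o\theta_o(e)f_o(z)$ and $J^*=\max_{e,z}|J_e(z)|$. Each $J_e(z)$ is a weighted sum of independent uniform signs, and there are at most $4L^4$ pairs $(e,z)$. The usual bound on a maximum of subgaussian variables gives
\[
\E J^*\le\sqrt{2(1+\ln(2L))\ln(8L^4)}=O(\ln L).
\]

Give the points outside the square no label. Telescoping along the walk shows that, for every label field $c$ and every $z$,
\[
\mathbf 1_{\{c_o=z\}}=\sum_{e=(v,v')}\theta_o(e)\big(\mathbf 1_{\{c_v=z\}}-\mathbf 1_{\{c_{v'}=z\}}\big).
\]
Multiply by $f_o(z)$ and sum over $o$ and $z$. An inner edge contributes $J_e(c_v)-J_e(c_{v'})$, which vanishes when the labels agree. A leaving edge contributes $J_e(c_v)$. Thus
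\[
\sum_of_o(c_o)\le2J^*\big(\per(c)+L\big).
\]
With (\ref{eqn:contract}), this gives $\E Z\le8L\,\E J^*=O(L\ln L)$.

We can therefore fix polynomials with $Z+\sum_o|\bar f_o|\le C_0L\ln L$. For them, (\ref{eqn:fourth}) shows that every admissible $\pi$ satisfies
\[
\sum_o|\langle\mu_o,f_o\rangle-\bar f_o|\ge\sum_o\frac{\|\mu_o\|_2}{\sqrt3}-C_0L\ln L .
\]
Finally, $\|\mu_o\|_2\ge K_o^{-1/2}$ by Cauchy--Schwarz.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use Kingman's bound \cite{kingman}: a random walk from $0$ with i.i.d.\ steps of mean $-\delta<0$ and variance $v$ has expected supremum at most $v/(2\delta)$.

Fix a link with rate $\rho>0$, and let $u(t)$ indicate its usable slots. In guarded mode, it is idle in a usable slot only if its queue is empty. In aligned mode, it is idle in a usable slot only if its queue was empty fewer than $s$ slots earlier. So
\[
Q(t+1)\le\max\{Q(t)-u(t),b_0\}+A(t),
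\]
with $b_0=0$ and $b_0=s^2$, respectively. Let $\rho'=(1+\eps/4)\rho\le1$ and
\[
\Delta(t)=\max_{0\le h\le t}\Big(\rho'h-\sum_{j=t-h}^{t-1}u(j)\Big).
\]
Unroll the recursion and apply Kingman's bound to the steps $A(j)-\rho'$, whose variance is at most $s\rho$. This gives
\begin{equation}\label{eqn:loynes}
\E Q(t)\le b_0+1+2s/\eps+\E\Delta(t).
\end{equation}

Put $p=\rho/(1-\eps)$. A granted super slot has $\tau'\ge(1-\eps/2)\tau$ usable slots, so $\tau'p\ge(1+\eps/2)\rho\tau$.

\emph{Random rule.} Complete super slots contribute i.i.d.\ steps to $\Delta$, with mean at most $-\eps\rho\tau/4$ and variance at most $2\rho\tau^2$. The two incomplete super slots contribute at most $2\tau$. Hence $\E\Delta(t)\le2\tau+4\tau/\eps$. This proves the first claim. With preemption we may take $\tau=\tau'=1$ and $b_0=0$, which gives $O(s/\eps)$.

\emph{Periodic rule.} A period has $N^*=\sum_aN_a\le(1+\eps/16)N$ super slots. The link receives a share $p'\ge p/(1+\eps/16)$ of them, so $\tau'p'\ge\rho'\tau$.

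Choose the offsets independently and uniformly. The number of points of $y^a$ in $[0,v]$ is $\lfloor N_av\rfloor$ or $\lceil N_av\rceil$, with mean $N_av$. Consider the total number of points in $[0,v]$ and, for each link, the number whose schedule contains it. Apply Hoeffding's inequality and a union bound over these $n+1$ counts and over $v=1/N^*,2/N^*,\dots,1$. We obtain offsets, with no coinciding points, for which every count is within $O(\sqrt{n\ln(n/\eps)})$ of its mean. Monotonicity and periodicity extend this to all $v\ge0$, at an additive cost of one.

Hence any $h$ consecutive super slots contain the link at least $p'h-O(\sqrt{n\ln(n/\eps)})$ times. It follows that $\Delta(t)=O(\tau\sqrt{n\ln(n/\eps)})$.

To finish, use aligned mode if sizes are declared and $\lcm(\mathcal S)\le1/\eps$, and guarded mode otherwise. Then $\tau\le3sT$, and splitting multiplies the number of links by at most $s$. Use the periodic rule if the original network has at most $\eps^{-2}$ links, and the random rule otherwise. Summing (\ref{eqn:loynes}) over the links proves the second claim.

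\section{Proof of Theorem~\ref{thm:narrow}}\label{app:narrow}
Let $\pi$ be a law on schedules with mean $\rho/(1-\eps)$. We build a right-continuous step function $X$ from $[0,1)$ to schedules. For a set $B$ of links, the \emph{law} of $X_B$ is its distribution at a uniform time.

\emph{Extension step.} Suppose that $X_B$ is defined, and that we are given a law on the states of $B'\supseteq B$ whose marginal is the law of $X_B$. For each state of $B$, take the set of times at which it occurs. Cut this set from left to right into portions whose lengths are the probabilities of the state's extensions to $B'$. This defines $X_{B'}$ with the given law, and adds at most $2^{|B'|}$ breakpoints.

\emph{Treewidth.} A graph of treewidth $k$ has a rooted tree decomposition of width at most $3k+2$ and depth $O(\ln(2n))$ \cite{bodlaender}. Working down from the root, extend $X$ from each bag's intersection with its parent to the whole bag, using the marginal of $\pi$. The new links occur in no bag processed earlier. Every conflict lies in a bag, so $X$ takes values in schedules. A link inherits breakpoints only from ancestor bags. It is therefore active on at most $b=2^{O(k)}\ln(2n)$ intervals.

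\emph{Bandwidth.} Group the links into consecutive blocks of $k$, so that only equal or adjacent blocks conflict. Mark \emph{anchor} blocks with $h=\lceil8/\eps\rceil$ blocks between consecutive anchors, padding the ends with empty blocks.

For the segment from one anchor to the next, define a law as follows. Silence one of its $h$ inner blocks, chosen uniformly, and use two independent samples of $\pi$ on the two sides. This law is supported on schedules. It keeps at least a fraction $1-\eps/8$ of each link's marginal. Under it, the two anchors are independent and have their $\pi$-marginals.

Define $X$ on every second anchor with its $\pi$-marginal. By the extension step, define it on each remaining anchor so that it has its $\pi$-marginal and is independent of its two neighboring anchors. Then fill each segment by bisection. Given two blocks whose joint law agrees with the segment law, extend $X$ to the block midway between them, and recurse on both halves. Adjacent blocks end up with their joint segment law, so $X$ takes values in schedules. Each level adds at most $2^{3k}$ breakpoints to those a block inherits. Each link is therefore active on at most $b=2^{O(k)}\ell$ intervals.

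\emph{The scheduler.} In both cases $G$ is $(k+1)$-colorable. Take a period of
\[
P=\lceil8(k+1)(b+1)(s+1)/\eps\rceil
\]
slots. Stretch $X$ over a fraction $1-\eps/8$ of it, and divide the rest equally among the color classes. Grant each link the whole slots inside its intervals, and transmit by the guarded rule.

A link has at most $b+1$ intervals, and loses at most $s+1$ slots in each through rounding and guarding. The length of its color interval covers all these losses. So it has at least
\[
(1-\eps/8)^2P\rho_i/(1-\eps)\ge(1+\eps/4)\rho_iP
\]
usable slots per period. Hence $\Delta(t)\le P$, and (\ref{eqn:loynes}) proves both claims.

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}
Fix a timer of tile $o$. It \emph{flips} at $t$ if $t-1,t\in I$ and its first link has different states in these two slots. Consecutive flips $t<t'$ delimit a \emph{run} of length $t'-t$. The run is \emph{clean} if no edge of the timer is empty in slots $t-1,\dots,t'$. It is \emph{short} if its length is less than $T$.

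A timer has at most $W/T$ runs that are not short. Each slot lies in $[t-1,t']$ for at most three runs of a timer, so the tile has at most $3\Phi_o(I)$ runs that are not clean. Let $N_o$ count its short clean runs. A timer has at most one more flip than it has runs, and a new label requires a flip. Therefore
\[
K_o(I)\le1+r+rW/T+3\Phi_o(I)+N_o .
\]

In every slot $t-1,\dots,t'$ of a clean run, the states alternate along the timer. So either its $m$ odd links or its $m$ even links are idle in slots $t-1$ and $t'$, and active in all slots between. By non-preemption, each of these links sends whole jobs of total size exactly $t'-t$.

For declared sizes, $t'-t$ is then divisible by $\sigma_1,\dots,\sigma_m$. It is at least $T$, and $N_o=0$.

For hidden sizes, we first show that the partial sums of an i.i.d.\ sequence with law $F$ miss any given $h\ge1$ with probability at least $p_F$. Stop at the first partial sum, counting the empty sum, that is at least $h-s$. It lies in $[h-s,h-1]$. If it exceeds $h-s$, a job of size $s$ jumps over $h$. If it equals $h-s$, a job of the smallest size followed by one of size $s$ does so.

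Now fix $t$, a length $h<T$, and one parity class of a timer. The scheduler has no information about the sizes of jobs that have not started. We may therefore generate the sizes of the jobs started from slot $t$ onward from independent i.i.d.\ lists, one for each link. All $m$ lists have a partial sum equal to $h$ with probability at most $(1-p_F)^m\le1/(2T^2)$. Summing over $r$ timers, two classes, $W$ starting slots and at most $T$ lengths gives $\E N_o\le rW/T$. This proves the lemma.

\end{document}
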